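\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\DeclareMathOperator{\minrank}{minrank}
\DeclareMathOperator{\rk}{rk}

\title{A One-Matrix Proof of the Cycle-Free Clique Theorem for Index Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minrank of a side-information graph is the fewest transmissions with which a scalar linear index code can serve all receivers. Vaddi and Rajan showed that it does not change when the edges between cycle-free cliques are deleted. Their argument compares upper and lower bounds drawn from five preliminary results. In this paper, we prove the theorem with no preliminary result on minrank. One formula turns any optimal fitting matrix into an optimal fitting matrix in which the cliques are separate all-one blocks. The formula is valid over every field and for any number of cliques. It shows that all the edges entering or leaving the cliques can be deleted together.
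\end{abstract}

\section{Introduction}
\label{sec1}
In an index coding problem \cite{BK}, a sender holds messages $x_1,x_2,\ldots,x_K$ from a field $\mathbb{F}$ and broadcasts to receivers, each of which knows some of the messages and wants some others. The general problem is called groupcast. If each receiver wants one message and each message is wanted by one receiver, the problem is called single unicast. It is then described by a directed side-information graph $G$ on the messages, with an edge $(v,w)$ whenever the receiver that wants $v$ knows $w$.

A matrix $\mathbf{A}$ over $\mathbb{F}$, with rows and columns indexed by $V(G)$, \emph{fits} $G$ if its diagonal entries are $1$ and its other nonzero entries lie at edges of $G$. The least rank of such a matrix is $\minrank(G)$, and we call a fitting matrix of this rank \emph{optimal}. Bar-Yossef \textit{et al.} \cite{BBJK} identified the minrank with the optimal scalar linear code length. Peeters \cite{Peeters} proved that computing it is NP-hard. It is therefore useful to know which edges can be ignored. Deleting edges only shrinks the set of fitting matrices, so it never lowers the minrank.

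\begin{definition}[\cite{VR}]
An edge is \emph{minrank-non-critical} if the graph has the same minrank with and without it.
\end{definition}

Dau \textit{et al.} \cite[Lemma IV.2]{DSC} recorded the folklore fact that minrank is additive over strongly connected components. Tahmasbi \textit{et al.} \cite{TSG} showed that edges on no cycle are useless for linear codes and for asymptotic nonlinear codes. Ebrahimi and Jafari Siavoshani \cite{EJ} transferred index codes from one graph to another along homomorphisms of the complements.

Vaddi and Rajan \cite{VR} found non-critical edges that may lie on cycles. Their main theorem says that the edges between two cycle-free cliques are minrank-non-critical \cite[Theorem 2]{VR}, and that these edges can be deleted for all cycle-free pairs of a clique partition \cite[Theorem 3]{VR}. Their proof uses a bound for isolating a vertex, a two-sided bound for separators, two results on vertices that lie on no cycle, and a bound for isolating a clique \cite[Lemmas 1, 2, 4, 5 and Theorem 1]{VR}. One step of that proof has a gap (see Note \ref{gap}). The lemma in \cite{DSC} closes the gap, after which one still compares a lower bound from an induced subgraph with an upper bound from the cliques. We know of no other proof.

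Throughout, $\mathbb{F}$ is an arbitrary field. Cycles are directed and may have length two. A clique is a nonempty set of vertices, any two of which are joined in both directions. We write $G[S]$ for the subgraph induced by $S$. The graph with no vertices has minrank zero.

\subsection{Contributions}
\begin{itemize}
\item We prove the theorem of Vaddi and Rajan by writing down the required matrix, in \eqref{B} below. The proof needs no additivity lemma, no decomposition into components and no bound on the minrank of an auxiliary graph.
\item The same matrix handles any number of cliques and avoids every edge that enters or leaves them. Hence every clique that belongs to a cycle-free pair of a partition can be removed, vertices included, and contributes exactly one to the minrank.
\end{itemize}

The two ideas behind \eqref{B} are known. Repeating rows and columns is the matrix form of the transfer in \cite{EJ}. Keeping only the diagonal blocks of a block triangular matrix is the idea behind the folklore lemma in \cite{DSC}. Our contribution is to combine them into one step that replaces the whole chain of bounds. No cited result is used in the proofs.

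Section \ref{sec2} contains the proof. Section \ref{sec3} recalls how clique partitions give codes for groupcast problems, and Section \ref{sec4} concludes.

\section{Minrank of a side-information graph with cycle-free cliques}
\label{sec2}
In this section, we first treat one cycle-free family of cliques and then a clique partition.

\begin{definition}
\label{cf}
Let $C_1,\ldots,C_s$ be disjoint cliques of $G$, and let $V_R$ be the set of the remaining vertices. The cliques are \emph{cycle-free} if there are representatives $u_i\in C_i$, none of which lies on a cycle of
\begin{align*}
H=G[V_R\cup\{u_1,\ldots,u_s\}].
\end{align*}
\end{definition}

For $s=2$ this is the condition of \cite[Definition 2]{VR}. Cycles inside $V_R$ are allowed.

\begin{example}
\label{ex1}
Let $G$ consist of the cliques $\{x_1,x_2\}$ and $\{x_3,x_4\}$, a vertex $x_5$, and the further edges $(x_1,x_3)$, $(x_4,x_5)$, $(x_5,x_1)$. With representatives $x_1$ and $x_3$, the graph $H$ is the path $x_5\to x_1\to x_3$. Thus the two cliques are cycle-free, although every edge of $G$ lies on a cycle.
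\end{example}

\begin{theorem}
\label{main}
If $C_1,\ldots,C_s$ are cycle-free cliques of $G$, then $G$ has an optimal fitting matrix of the block diagonal form
\begin{align}
\label{form}
\mathbf{J}_1\oplus\cdots\oplus\mathbf{J}_s\oplus\mathbf{M},
\end{align}
where $\mathbf{J}_i$ is the all-one matrix on $C_i$ and $\mathbf{M}$ is indexed by $V_R$. In particular, any set of edges entering or leaving the cliques can be deleted without changing the minrank.
\end{theorem}

\begin{proof}
For a vertex $v$ of $H$, let $h(v)$ be the number of vertices reachable from $v$ in $H$, including $v$. If $(v,w)$ is an edge of $H$, then $v$ reaches everything that $w$ reaches. So $h(v)\geq h(w)$, and equality forces $w$ to reach $v$, which puts the edge on a cycle of $H$.

Write $\bar v=u_i$ for $v\in C_i$ and $\bar v=v$ for $v\in V_R$. Take an optimal fitting matrix $\mathbf{A}$ of $G$, and for $v,w\in V(G)$ put
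\begin{align}
\label{B}
\mathbf{B}(v,w)=
\begin{cases}
\mathbf{A}(\bar v,\bar w) & \text{if } h(\bar v)=h(\bar w),\\
0 & \text{otherwise.}
\end{cases}
\end{align}

If $v,w\in C_i$, this entry is $\mathbf{A}(u_i,u_i)=1$. If just one of $v,w$ is in $C_i$, it is $0$, since otherwise $(\bar v,\bar w)$ would be an edge on a cycle of $H$ through $u_i$. On $V_R$, we have only replaced some off-diagonal entries of $\mathbf{A}$ by $0$. Hence $\mathbf{B}$ has the form \eqref{form} and fits $G$, even after the stated deletions.

The matrix $\mathbf{A}'=(\mathbf{A}(\bar v,\bar w))_{v,w}$ repeats rows and columns of a submatrix of $\mathbf{A}$, so $\rk\mathbf{A}'\leq\rk\mathbf{A}$. When the vertices are listed by decreasing $h(\bar v)$, the matrix $\mathbf{A}'$ is block upper triangular and $\mathbf{B}$ is its block diagonal part. Choose a largest nonsingular submatrix in each diagonal block. The chosen rows and columns form a block triangular, nonsingular submatrix of $\mathbf{A}'$ of order $\rk\mathbf{B}$. Thus $\rk\mathbf{B}\leq\rk\mathbf{A}'\leq\rk\mathbf{A}$, and $\mathbf{B}$ is optimal.
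\end{proof}

The case $s=2$ gives \cite[Theorem 2]{VR}. Moreover, a matrix \eqref{form} fits $G$ exactly when $\mathbf{M}$ fits $G[V_R]$, so
\begin{align}
\label{value}
\minrank(G)=s+\minrank(G[V_R]).
\end{align}
For instance, the graph in Example \ref{ex1} has minrank three. For one clique of size one, \eqref{value} is \cite[Theorem 1]{VR}. For $s=2$ it is implicit in the proof of \cite[Theorem 2]{VR}.

\begin{note}
Disjointness is not stated explicitly in \cite[Theorem 2]{VR}, but assuming it loses nothing. Suppose $C_1$ and $C_2$ overlap and have distinct representatives on no cycle of $H$. Neither representative is in $C_1\cap C_2$, as the two would then form a cycle. Given an edge with ends $v\in C_1$ and $w\in C_2$, assign each common vertex to just one clique, keeping $v$ in the first and $w$ in the second. This leaves $H$ unchanged, so the edge is minrank-non-critical by Theorem \ref{main}.
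\end{note}

The next example shows why \eqref{B} also erases entries away from the cliques.

\begin{example}
\label{ex2}
Let the edges of $G$ be the positions of the off-diagonal ones in
\begin{align*}
\mathbf{A}=\begin{bmatrix}
1&1&1&1&0\\
1&1&0&0&0\\
0&0&1&1&0\\
0&0&0&1&1\\
0&0&0&1&1
\end{bmatrix}.
\end{align*}
This matrix has rank three. It is optimal, because every fitting matrix restricts to the identity on $\{x_2,x_3,x_5\}$. The vertex $x_3$ lies on no cycle, so we may take $s=1$ and $C_1=\{x_3\}$. Erasing only the entries $(1,3)$ and $(3,4)$ raises the rank to four. Here $h$ takes the values $5,5,3,2,2$, so \eqref{B} erases the entry $(1,4)$ as well, and $\mathbf{B}$ consists of three all-one blocks.
\end{example}

\begin{note}
\label{gap}
The proof of \cite[Theorem 1]{VR} infers a cycle through a vertex from a linear dependence involving its row. Example \ref{ex2} shows that this inference fails, even for an optimal matrix. The third row is the difference of the first two rows, and the third column is the difference of the last two columns, yet no cycle passes through $x_3$. The statement of that theorem is correct, by \eqref{value}.
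\end{note}

\subsection{Reducing the minrank computation for a clique partition}
The first equality below is \cite[Theorem 3]{VR}. The second reduces the number of vertices as well.

\begin{theorem}
\label{partition}
Let the cliques $C_1,\ldots,C_t$ partition $V(G)$. Let $\tilde G$ be obtained by deleting the edges between $C_i$ and $C_j$ for every cycle-free pair $C_i,C_j$. Suppose that $r$ of the cliques occur in such pairs, and let $U$ be the union of the others. Then
\begin{align*}
\minrank(G)=\minrank(\tilde G)=r+\minrank(G[U]).
\end{align*}
\end{theorem}

\begin{proof}
Deleting edges between different parts preserves the cliques and creates no cycle, so a cycle-free pair stays cycle-free. We can therefore apply Theorem \ref{main} to the pairs in turn, which gives the first equality. If at each turn we instead delete all edges entering or leaving the two cliques, the minrank is again unchanged and the $r$ cliques end up isolated. They are then a cycle-free family, and \eqref{value} gives the second equality.
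\end{proof}

If each pair is tested in the graph left by the earlier deletions, rather than in $G$, the minrank is also preserved, since every step is an instance of Theorem \ref{main}.

\section{Codes for groupcast index coding problems}
\label{sec3}
In this section, for completeness, we verify the passage from a clique partition to a groupcast code. The construction and its short justification are those of \cite[Theorem 4 and Lemma 7]{VR}.

Consider a groupcast problem in which every message is wanted. Let $G$ have an edge $(v,w)$ when all the receivers that want $v$ know $w$. Partition $V(G)$ into cliques $C_1,\ldots,C_t$, and let $y_i$ be the sum of the messages in $C_i$. Let $G_R$ be any graph on $y_1,\ldots,y_t$ that has an edge $(y_i,y_j)$ only if $G$ contains all edges from $C_i$ to $C_j$.

\begin{theorem}[\cite{VR}]
\label{group}
Every index code for $G_R$, applied to the sums $y_1,\ldots,y_t$, solves the groupcast problem.
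\end{theorem}

\begin{proof}
A receiver that wants $v\in C_i$ knows all of $C_j$, and hence $y_j$, for each edge $(y_i,y_j)$. It can therefore decode $y_i$. It also knows the messages in $C_i\setminus\{v\}$, and subtracts them to get $v$.
\end{proof}

Taking cliques of size one and $G_R=G$ gives \cite[Theorem 4]{VR}.

\section{Conclusion and discussions}
\label{sec4}
In this paper, we obtained the cycle-free clique theorem of Vaddi and Rajan from the single matrix \eqref{B}. This matrix is formed by copying and erasing entries according to a rule that depends only on the graph, the cliques and their representatives. Hence the same rule works over every field. The reduction in Theorem \ref{partition} is exact, whereas passing from $G$ to $G_R$ can increase the minrank \cite[Example 8]{VR}. We have not addressed the question, raised in \cite{VR}, of characterizing when it does.

\end{document}
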